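# Property B against an opponent in random non-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Achlioptas, Kim, Krivelevich and Tetali (AKKT) colors a random hypergraph two vertices at a time. We ask up to what density monochromatic edges can be avoided when an opponent takes part in every step. Fix finitely many edge sizes, all at least 3, and let the expected number of $k$-edges be $\lambda_k2^kn/k$. Let $\Lambda$ be the largest sum of the $\lambda_k$ over a range $m\le k<2m$. If $\Lambda$ is below an absolute constant, then asymptotically almost surely Breaker wins the Maker–Breaker game, and Waiter can force a proper coloring in the Client–Waiter game. These strategies are obtained non-constructively. If $\Lambda\ge10^4$, then Maker and Client win with high probability even by playing at random. In particular, on random $k$-uniform hypergraphs both games change hands at $\Theta(2^k/k)\,n$ edges. For edge sizes at least 5, the parameter $\Lambda$ agrees up to constant factors with the one in Ryn and Kozik's sufficient condition for the success of AKKT.

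## 1 Introduction

A hypergraph has *Property B* if it has a *proper* coloring, that is, a red-blue coloring of its vertices in which every edge receives both colors. For large $k$, a random $k$-uniform hypergraph on $n$ vertices keeps this property up to about $2^{k-1}\ln2\cdot n$ edges [3]. The AKKT algorithm [2] finds a proper coloring up to $\Theta(2^k/k)\,n$ edges. In each round it chooses two uncolored vertices and gives them opposite colors.

Ryn and Kozik [15] analyzed AKKT in the presence of several edge sizes. In their bounds for the existence of a coloring, the contributions of different sizes add up. For AKKT, however, sizes that are far apart hardly interfere with each other. They ask whether this difference is particular to the algorithm.

We ask whether the AKKT condition is the threshold of a property of the hypergraph itself, defined without reference to computation. The shape of the algorithm suggests two candidates. We may let an opponent decide which of the two chosen vertices becomes red, which gives the *Client–Waiter* game. We may also let the opponent choose the red vertex while we choose the blue one, which gives the *Maker–Breaker* game.

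We show that the AKKT condition decides both games, up to an absolute constant factor. The players see the whole hypergraph and have unlimited time, so the separation of scales is present in the instance itself.

### 1.1 Positional games and the uniform benchmark

Consider a random $k$-uniform hypergraph with $\lambda2^kn/k$ expected edges, where $k$ is fixed and $n\to\infty$. Its average degree is $\lambda2^k$. For large $k$, proper colorings disappear near $\lambda=\frac{\ln2}2k$, and the set of proper colorings is shattered above about $\lambda=\frac12\ln k$ [1].

Larcher [14] located the threshold of the Maker–Breaker game on this board as a function of $n$, for fixed edge size and biases. Our concern is the dependence on the edge sizes, where the classical criteria leave an exponential gap.

On Maker's side, Beck's criterion [5] gives her a win on any $k$-uniform hypergraph with more than $2^{k-3}n$ edges, no two of which share two vertices. After deleting a few edges, it applies to our board for $\lambda>k/8$.

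On Breaker's side, the Erdős–Selfridge theorem [7] needs fewer than $2^{k-1}$ edges in total. Beck's criteria for almost disjoint hypergraphs [5] tolerate degrees $2^{k-o(k)}$, but they too bound the number of edges in terms of $k$. A pairing strategy [11] cannot handle more than $(1/2+o(1))n$ random edges. Moreover, Gebauer [10] constructed wins for Maker with maximum degree $O(2^k/k)$. No condition on degrees alone can therefore give Breaker a win for a constant $\lambda$ independent of $k$.

### 1.2 Main results

Both games turn out to change hands at $\lambda=\Theta(1)$. To our knowledge this is new already for uniform hypergraphs. With several edge sizes, $\lambda$ is replaced by the *peak load* $\Lambda$, the largest total density of a group of sizes within a factor of two of each other.

Theorem 1 states that Maker and Client win when $\Lambda\ge10^4$, and that random play suffices. On random boards this improves the density required by Beck's criterion by a factor of order $k$. Theorem 4 states that Breaker and Waiter win when $\Lambda$ is below an absolute constant, however many sizes are present. Section 5 compares $\Lambda$ with the condition of Ryn and Kozik.

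The main difficulty is the same in both theorems. The fate of the $k$-edges is decided in the last $O(n/k)$ rounds, by events of probability $e^{-O(n/k)}$. The earlier rounds can lead to $e^{\Theta(n)}$ positions, so a union bound over positions is useless. Instead, we suppose that the wrong player has a good strategy and replay it many times, branching at geometrically spaced moments. The plays share most of their history but depend on mostly different edges, and a first-moment bound excludes the resulting tree.

Forbidden trees of solutions come from the branching overlap gap property of Huang and Sellke [12], which builds on work of Gamarnik and Sudan [9]. There they rule out stable algorithms. Here the branching is supplied by one of the players, so no stability is needed.

## 2 Games on random non-uniform hypergraphs

### 2.1 Density profiles and the peak load

We use the independent-edge model of [15] with its algorithmic weighting. A *density profile* is a finitely supported sequence $(\lambda_k)_{k\ge3}$ of nonnegative reals. We write $K$ for the largest size in its support. The hypergraph $H$ has $n$ vertices, and each $k$-set is an edge independently with probability $p_k$, where
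$$\binom nkp_k=\lambda_k\frac{2^k}k\,n.$$
The profile is fixed first, and then $n\to\infty$ through even integers. We abbreviate "asymptotically almost surely" to a.a.s.

**Definition (Peak load).** The *peak load* of a profile is
$$\Lambda=\max_{m>0}\sum_{m\le k<2m}\lambda_k .$$

The maximum is attained at an integer $m$. We will repeatedly use the following standard bound. If $Y$ is a sum of independent indicators with mean at most $\mu$, then for $a>0$
$$\mathbb P[Y\ge a]\le(e\mu/a)^a.\tag{1}$$

### 2.2 The two games

Both games last $n/2$ rounds. In each round one uncolored vertex becomes red and another becomes blue.

- In the *Maker–Breaker game*, Maker chooses the red vertex and then Breaker chooses the blue one. Breaker wins if no edge ends up entirely red.
- In the *Client–Waiter game* [4], Waiter offers two vertices and Client decides which of them is red. We say that Waiter wins if the final coloring is proper.

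Usually Waiter is only required to prevent a red edge. Our theorems cover both conventions, since Theorem 1 produces a red edge and Theorem 4 a proper coloring.

We call Maker and Client the *attacker*, and Breaker and Waiter the *defender*. Strategies may depend arbitrarily on $H$. The *random attacker* chooses uniformly among the legal moves; see [13] for games with one random player.

## 3 Random play at high load

**Theorem 1 (Random attack at high load).** *For every profile with $\Lambda\ge10^4$ there is $\gamma>0$ such that a.a.s. $H$ has the following property. In either game, against every strategy of the defender, the random attacker obtains a red edge with probability at least $1-e^{-\gamma n}$.*

### 3.1 Separated trees of colorings

Fix an integer $m$ attaining the peak load. Let $J\ge0$ be the least integer with $m\le200\cdot4^J$, and put $u_j=2\lfloor4^{-j}n/2\rfloor$. In this section, *stage $j$* consists of the rounds that reduce the number of uncolored vertices from $u_j$ to $u_{j+1}$.

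**Lemma 2 (Random play meets every large set).** *There is an absolute constant $\beta>0$ with the following property. Consider any position at the start of a stage $j<J$ and any set $S$ of $(u_j-u_{j+1})/2$ uncolored vertices. Against any defender, the random attacker makes at least $u_j/100$ vertices of $S$ red during the stage, with probability at least $1-e^{-\beta u_j}$.*

*Proof.* Write $u=u_j$, so that $|S|=3u/8+O(1)$.

In each of the first $\lfloor u/8\rfloor$ rounds of the stage, at least $u/8-O(1)$ vertices of $S$ are uncolored. The number of Maker's moves in $S$ therefore dominates $\operatorname{Bin}(\lfloor u/8\rfloor,1/9)$.

In the other game, at least $|S|-u_{j+1}=u/8-O(1)$ vertices of $S$ are colored during the stage. Hence at least $u/17$ offered pairs meet $S$. Each of them gives a red vertex in $S$ with conditional probability at least $1/2$.

In both cases a Chernoff bound finishes the proof. ∎

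A *separated tree* is a complete $8$-ary tree of depth $J$ with the following labels.

1. Each node at depth $j$ carries a partial coloring with $u_j$ uncolored vertices, extending the coloring of its parent.
2. Each leaf $\ell$ also carries a completion of its coloring, whose red set $R_\ell$ has size $n/2$.
3. If the last common ancestor of distinct leaves $\ell,\ell'$ has depth $j$, then $|R_\ell\setminus R_{\ell'}|\ge u_j/100$.

The tree is *edge-free* if no $R_\ell$ contains an edge of $H$.

### 3.2 First-moment bound

**Lemma 3 (No edge-free separated tree).** *If $\Lambda\ge10^4$, then a.a.s. no separated tree is edge-free.*

*Proof.* A coloring at depth $j$ has at most $3^{u_j}$ extensions. The logarithm of the number of separated trees is therefore at most
$$\sum_{j<J}8^{j+1}u_j\ln3+8^Ju_J\ln2\le10\cdot2^Jn.$$

Fix such a tree, a leaf $\ell$, and a size $k\in[m,2m)$. For $0\le i<J$, at most $8^{i+1}$ leaves $\ell'$ split from $\ell$ at depth $j=J-1-i$. The minimality of $J$ gives $4^{-j}m>200\cdot4^i$. So the proportion of $k$-subsets of $R_\ell$ that lie in a given such $R_{\ell'}$ is at most
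$$\Big(1-\frac{u_j}{50n}\Big)^k\le e^{-3\cdot4^i}.$$
Since $\sum_{i\ge0}8^{i+1}e^{-3\cdot4^i}<1/2$, at least half of the $k$-subsets of $R_\ell$ lie in no other red set of the tree.

The expected number of $k$-edges inside $R_\ell$ is $(1-o(1))\lambda_kn/k$. Hence, for large $n$, the expected number of edges lying in at least one red set is at least
$$8^J\cdot\frac12\cdot\frac{\Lambda n}{2m}\ge\frac{\Lambda}{800}\,2^Jn\ge12\cdot2^Jn.$$
By independence, the tree is edge-free with probability at most $\exp(-12\cdot2^Jn)$. A union bound over trees completes the proof. ∎

*Proof of Theorem 1.* Put $\gamma=\beta4^{-J}/2$. Suppose that some strategy of the defender avoids a red edge with probability greater than $e^{-\gamma n}$. We may take it to be deterministic. We construct an edge-free separated tree.

For a history $h$, let $q(h)$ be the conditional probability that no red edge appears. Put $q_j=2^{-j}e^{-\gamma n}$. The nodes at depth $j$ will be histories up to the start of stage $j$ with $q(h)\ge q_j$. The empty history is the root.

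From such a node, with probability at least $q_{j+1}$ the stage ends in a history $h'$ with $q(h')\ge q_{j+1}$. Choose eight of these continuations one after another. For each new child and each earlier one, require that at least $u_j/100$ of the vertices colored blue during the earlier child's stage are red in the new child. This is possible by Lemma 2, since $7e^{-\beta u_j}<q_{j+1}$ for large $n$.

Every leaf has $q>0$, so it has a balanced completion without a red edge. All red sets have the same size, so $|R_\ell\setminus R_{\ell'}|=|R_{\ell'}\setminus R_\ell|$. The tree is therefore separated and edge-free, which a.a.s. is impossible by Lemma 3. ∎

## 4 Defense at low load

**Theorem 4 (Defense at low load).** *There is an absolute constant $c>0$ such that, for every profile with $\Lambda\le c$, a.a.s. Breaker has a strategy that prevents a red edge in $H$, and Waiter has a strategy that forces a proper coloring of $H$.*

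The defender cannot afford to lose a single edge, so a small number of edges will be protected individually by pairs. Random moves will eliminate most of the others. As in the work of Bednarska and Łuczak [6], random play serves to refute a hypothetical winning strategy of the opponent.

### 4.1 Stages and reserved pairs

We reset the notation of Section 3. Put $\delta=e^{-40}/16$, $s=1000$, and
$$u_j=2\lfloor0.9^jn/2\rfloor,\qquad x_j=u_j/n,\qquad t_j(e)=\max\{3,\lceil|e|x_j/10\rceil\}.$$
Stage $j$ again reduces the number of uncolored vertices from $u_j$ to $u_{j+1}$. Let $J\ge0$ be the least integer with $0.9^JK<s$. Only stages $j\le J$ will matter, so every $u_j$ that we use is linear in $n$.

The defender may *reserve* pairs of uncolored vertices. A reserved pair is *pending* while both of its vertices are uncolored, and pending pairs must be disjoint. Whenever Maker takes a vertex of a pending pair, Breaker takes the other. Waiter offers the two vertices of a pending pair only together.

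An edge is *closed* if it contains a reserved pair. It is also closed if it contains a blue vertex (for Breaker) or both colors (for Waiter). All other edges are *open*. A closed edge stays closed and cannot make the defender lose. Thus the defender wins if no edge is open at the end of some round.

A *state* at stage $j$ is the record of all moves and reservations before that stage. A vertex is *free* in a state if it is uncolored and belongs to no pending pair.

A *$j$-cluster* is a nonempty family $T$ of at most $3\delta u_j$ open edges for which some set $W$ of fewer than $2|T|$ uncolored vertices satisfies $|e\cap W|\ge t_j(e)$ for all $e\in T$. Clusters are the obstacles to reserving pairs.

A state at stage $j$ is *admissible* if:

- **(A1)** at most $4\delta u_j$ pairs are pending;
- **(A2)** every open edge $e$ satisfies $|e|x_j\ge1$ and has at least $t_j(e)$ free vertices;
- **(A3)** there is no $j$-cluster.

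**Lemma 5 (The initial state).** *If $\Lambda$ is below a suitable absolute constant, then a.a.s. the initial state is admissible and $H$ has maximum degree at most $\ln n$.*

The proof is in Appendix A.1.

### 4.2 Exceptional edges

Consider a partial coloring with equally many red and blue vertices, whose uncolored set $U$ has size $u_j$. A *test* is a pair of sets $W_1,W_2\subseteq U$ with $|W_1|\le8\delta u_j$ and $|W_2|\ge3u_j/4$.

A vertex set $e$ is *exceptional* for this coloring and test if it misses at least one of the two colors, satisfies $|e|x_j\ge1$, and has one of the following properties:

- **(E1)** $|e|x_j<s$;
- **(E2)** $|e\cap W_1|\ge|e|x_j/20$;
- **(E3)** $|e\cap W_2|\le t_j(e)$.

**Lemma 6 (Expected number of exceptional edges).** *For a fixed partial coloring and a fixed test, the expected number of exceptional edges of $H$ is at most $C_1\Lambda u_j$, where $C_1$ is an absolute constant.*

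The proof is in Appendix A.2. This is where the scales separate: sizes below $1/x_j$ are excluded, and the contributions of the larger dyadic ranges decrease geometrically.

An admissible state at stage $j$ is *bad* if, for some test, more than $\delta u_j$ open edges are exceptional. Otherwise it is *good*. Every open edge of an admissible state misses a color and has $|e|x_j\ge1$. So for these edges only (E1)–(E3) need to be checked.

### 4.3 Playing one stage

**Proposition 7 (One stage of defense).** *Let $n$ be large and let $H$ have maximum degree at most $\ln n$. Fix a deterministic strategy of the attacker and a good state at a stage $j\le J$. In either game, the defender has a randomized way of playing the stage such that:*

1. *the resulting state is always admissible, and no edge with $|e|x_j<s$ is open in it;*
2. *every edge $e$ is open in the resulting state with probability at most $3\exp(-|e|x_j/250)$.*

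Write $u,x,t$ for $u_j,x_j,t_j$, and let $U$ be the uncolored set of the given state. Since the state is good, (E3) gives:

> $(*)$ If $W\subseteq U$ and $|W|\ge3u/4$, then at most $\delta u$ of the edges open at the start of the stage satisfy $|e\cap W|\le t(e)$.

During the stage we maintain a shrinking set $F$, initially the set of free vertices. The next lemma keeps all open edges well supplied with vertices of $F$. It is in the spirit of the online matchings in expanders of Feldman, Friedman and Pippenger [8].

**Lemma 8 (Repair).** *Suppose that at some moment of the stage $|F|\ge4u/5$, and every open edge $e$ has $|e\cap F|\ge t(e)$. Let $X$ be a family of at most $2\delta u$ open edges. Then there are a family $T\supseteq X$ of open edges and disjoint pairs $P_e\subseteq e\cap F$, for $e\in T$, such that $F'=F\setminus\bigcup_{e\in T}P_e$ satisfies:*

- *$|F'|\ge3u/4$;*
- *$|e\cap F'|\le t(e)$ for every $e\in T\setminus X$;*
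- *$|e\cap F'|>t(e)$ for every open edge $e\notin T$.*

*Proof.* Any family of at most $3\delta u$ open edges can be assigned disjoint pairs inside $F$. Indeed, apply Hall's theorem with two copies of each edge. A subfamily $T'$ covering fewer than $2|T'|$ vertices of $F$ would have been a $j$-cluster at the start of the stage.

Consider families $T\supseteq X$ of at most $3\delta u$ open edges that have a choice of pairs satisfying the second condition. The family $X$ is one of them. Take a maximal one. Then $|F'|\ge4u/5-6\delta u\ge3u/4$.

Suppose that some open edge $e\notin T$ has $|e\cap F'|\le t(e)$. By $(*)$, the family $(T\setminus X)\cup\{e\}$ has at most $\delta u$ members. Hence $T\cup\{e\}$ has at most $3\delta u$ members and can be assigned disjoint pairs. Such an assignment is obtained from the old one by two augmenting paths, so it covers every vertex that was covered before. The second condition then holds for $T\cup\{e\}$, contradicting maximality. ∎

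To *repair with $X$* means to reserve these pairs and replace $F$ by $F'$.

*Proof of Proposition 7.* We first describe the part common to both games.

**The opening repair.** In the given state, choose a maximal collection of pairwise disjoint $(j+1)$-clusters. Its union has at most $\delta u$ edges. Otherwise some subcollection would have more than $\delta u$ and at most $4\delta u$ edges. The union $W_1$ of the corresponding vertex sets would have size at most $8\delta u$. Each of these edges would satisfy
$$|e\cap W_1|\ge t_{j+1}(e)\ge|e|x/20,$$
so the state would be bad.

Let $X$ consist of the edges of this collection together with all open edges satisfying $|e|x<s$. By (E1), $|X|\le2\delta u$. The defender begins by repairing with $X$.

**Later repairs.** Afterwards, at most $u_j-u_{j+1}$ further vertices are removed from $F$ one at a time. Each removal is followed by a repair with the empty family. A vertex is never colored without leaving $F$. Waiter will also make one additional repair, with a family of $o(n)$ edges.

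We check by induction that Lemma 8 always applies. After a repair, each open edge has more than $t(e)$ vertices in $F$, so after one removal it still has at least $t(e)$.

An edge that received a pair without belonging to a prescribed family has at most $t(e)$ vertices in $F$ from then on. By $(*)$, there are at most $\delta u$ such edges in total. So at most $3\delta u+o(n)$ pairs have been reserved in this stage, and before each repair
$$|F|\ge u-8\delta u-6\delta u-u/10-o(n)\ge4u/5 .$$

**Admissibility.** In both games, no pair inherited from the given state will be pending at the end of the stage. Then (A1) holds, since $3\delta u+o(n)\le4\delta u_{j+1}$. The opening repair closes all edges with $|e|x<s$, and every vertex of the final set $F$ is free in the new state. This gives (A2). A $(j+1)$-cluster in the new state would have been a $(j+1)$-cluster in the old one, disjoint from our maximal collection. This gives (A3) and proves part 1.

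**Breaker's moves.** Breaker applies the first available rule.

1. If Maker has just played in a pending pair, he takes its other vertex.
2. If an inherited pair is still pending, he takes one of its vertices.
3. Otherwise he takes a uniformly random vertex of $F$.

The first two rules are used at most $7\delta u$ times in the $u/20+O(1)$ rounds of the stage. Hence the third rule is used at least $u/25$ times. In particular, no inherited pair remains pending.

As long as $e$ is open, each random move closes it with conditional probability at least $t(e)/u$. So it remains open with probability at most
$$\exp(-t(e)/25)\le\exp(-|e|x/250).$$

**Waiter's moves.** Here Client can keep a chosen edge open against random offers, so an extra step is needed. We first show that for any weights $w_e\ge0$ on the edges, Waiter can achieve
$$\sum_{e\text{ open at the end}}w_e\le3\sum_ew_e\exp(-|e|x/250).\tag{2}$$

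Before making any offer, she draws $u_j-u_{j+1}$ vertices from $F$, one at a time and uniformly at random, and repairs after each draw. Let $Q$ be the set of the first $\lceil2u/25\rceil$ drawn vertices. Let $\mathcal L$ be the family of edges that are open after all the draws.

While $e$ is open, a draw hits it with conditional probability at least $t(e)/u$. Therefore
$$\mathbb E\big[2^{-|e\cap Q|}\mathbf 1_{e\in\mathcal L}\big]\le\Big(1-\frac{t(e)}{2u}\Big)^{|Q|}\le\exp(-|e|x/250).$$
Encode red, blue and uncolored by $y_v=1,-1,0$, and define
$$\Phi(y)=\sum_{e\in\mathcal L}w_e\Big(\prod_{v\in e\cap Q}\frac{1+y_v}2+\prod_{v\in e\cap Q}\frac{1-y_v}2\Big).$$
Fix an outcome of the draws for which $\Phi(0)\le2\sum_ew_e\exp(-|e|x/250)$.

Waiter first offers the inherited pairs. She then plays inside $Q$, always offering two vertices with nearly equal partial derivatives, an idea of Beck [4, 5].

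Suppose that $q\ge\sqrt n$ vertices of $Q$ are uncolored. Their derivatives $g_v=\partial_v\Phi$ satisfy $\sum_v|g_v|\le K\Phi$. At least $q/2$ of them have $|g_v|\le2K\Phi/q$, so some two vertices $v,v'$ satisfy $|g_v-g_{v'}|\le10K\Phi/q^2$. The function $\Phi$ is multilinear with nonnegative mixed second derivatives. Offering $v,v'$ therefore changes it by
$$\pm(g_v-g_{v'})-\partial_v\partial_{v'}\Phi\le10K\Phi/q^2.$$
She continues until fewer than $\sqrt n$ vertices of $Q$ are uncolored. By then $\Phi$ has grown by a factor of at most $1+o(1)$.

At most $\sqrt n\ln n$ open edges meet the uncolored part of $Q$. She closes them by the additional repair. Every edge that is still open contributes at least $w_e$ to the current value of $\Phi$, which proves (2). So far she has colored at most $8\delta u+|Q|<u_j-u_{j+1}$ vertices. She completes the stage by offering pairs of the remaining drawn vertices.

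Against the fixed strategy of Client there are finitely many plays of this form, and all of them satisfy part 1. For every choice of weights, one of them satisfies (2). By the minimax theorem, some distribution on these plays satisfies part 2 for all edges at once. ∎

### 4.4 A tree of lost games

*Proof of Theorem 4.* Assume that $H$ satisfies the conclusion of Lemma 5 and that the defender has no winning strategy. The game is finite and has perfect information, so the attacker has a deterministic winning strategy. Fix one.

**Growing the tree.** We grow a random tree of admissible states, rooted at the initial state. A bad state is a leaf. A good state receives three children, sampled independently by Proposition 7.

A good state at stage $J$ would have a child without open edges, from which the defender would win. Hence no such state occurs. The tree has depth at most $J$, and all its leaves are bad.

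Write $u(a)$ for the number of uncolored vertices at a node $a$, and put $Z=\sum_\ell u(\ell)$, summing over the leaves. The three children of $a$ together have at least $2u(a)$ uncolored vertices. Summing this over the internal nodes gives
$$Z\ge n\qquad\text{and}\qquad\sum_au(a)\le2Z.\tag{3}$$

**The leaves use different edges.** For each leaf $\ell$ choose, as a function of its state, a test and a family $E_\ell$ of more than $\delta u(\ell)$ open exceptional edges. Call $e\in E_\ell$ *private* if it is closed at every sibling of every node on the path to $\ell$. Closed edges stay closed, so a private edge belongs to no other $E_{\ell'}$.

Condition on the states along the path to $\ell$. The siblings still have the distributions given by Proposition 7. An edge $e\in E_\ell$ is open along the whole path, so $|e|x_j\ge s$ at every proper ancestor of $\ell$. Also $x_j/x_{j+1}\ge1.1$. The conditional probability that $e$ is not private is thus at most
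$$2\cdot3\sum_{i\ge0}\exp(-1.1^is/250)\le\frac{6e^{-4}}{1-e^{-0.4}}<\frac12 .$$
Consequently, the number of private edges minus $\frac12\sum_\ell|E_\ell|$ has nonnegative expectation. For some outcome of the tree,
$$\Big|\bigcup_\ell E_\ell\Big|\ge\delta Z/2.\tag{4}$$

**The union bound.** A *scheme* consists of the shape of such a tree, the partial colorings at its nodes, and the tests at its leaves. It records neither the reserved pairs nor the order of the moves.

The number of shapes is bounded independently of $n$, and the shape determines $Z$. There are at most $27^{u(a)}$ ways to color the children of an internal node $a$, and at most $4^{u(\ell)}$ tests at a leaf $\ell$. By (3), each shape has at most $27^{2Z}\le e^{7Z}$ schemes.

Whether a vertex set is exceptional at a leaf depends only on the scheme. For a fixed scheme, the number of edges of $H$ that are exceptional at one or more leaves is therefore a sum of independent indicators. By Lemma 6, its mean is at most $C_1\Lambda Z$. By (1), it reaches $\delta Z/2$ with probability at most
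$$(2eC_1\Lambda/\delta)^{\delta Z/2}\le e^{-8Z},$$
provided that $c$ is small enough.

Since $Z\ge n$, the probability that any scheme has so many exceptional edges is $O(e^{-n})$. By (4), a.a.s. the attacker has no winning strategy. ∎

## 5 The role of non-uniformity

### 5.1 Comparison with the AKKT condition

For a profile supported on sizes at least 5, put
$$A=\max_{y\in[0,1]}\frac{16}3\,y^3\sum_k\lambda_k(k-1)(k-2)(k-3)(1-y)^{k-4}.$$
Here $y$ stands for the fraction of uncolored vertices. Ryn and Kozik [15] prove that AKKT succeeds a.a.s. if $A<1$.

**Lemma 9 (The two peaks are comparable).** *For profiles supported on sizes at least 5, we have $\Lambda/8\le A\le C_2\Lambda$, where $C_2$ is an absolute constant.*

*Proof.* The peak load is attained at an integer $m\ge5$. Take $y=1/m$. For $m\le k<2m$ we have $y^3(k-1)(k-2)(k-3)\ge24/125$ and $(1-y)^{k-4}\ge e^{-2}$. This gives the lower bound.

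For any $y>0$, the term of size $k$ is at most $\frac{16}3\lambda_k(ky)^3e^{-ky/5}$. Grouping the sizes according to $2^i\le ky<2^{i+1}$ gives
$$A\le\frac{16}3\Lambda\sum_{i\in\mathbb Z}8^{i+1}e^{-2^i/5},$$
and the series converges. ∎

AKKT does not prescribe which of its two vertices becomes red. If a fair coin decides, it is a strategy of Waiter against the random Client. Theorem 1 and Lemma 9 show that no other way of choosing the pairs is better by more than a constant factor.

**Corollary 10 (Optimality of AKKT among fair pair rules).** *Let the profile be supported on sizes at least 5, with $A\ge10^4C_2$. Consider any procedure that repeatedly selects two uncolored vertices and irrevocably gives them opposite colors according to a fair coin. Even with full knowledge of $H$ and unlimited time, it produces a proper coloring with probability $o(1)$.*

The corollary does not apply to algorithms that choose the orientation of a pair or recolor vertices.

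### 5.2 Large total density

The total $\sum_k\lambda_k$ is called the normalized density in [15]. It does not determine the winner.

**Corollary 11 (Equal densities, opposite winners).** *For every $D\ge10^4$ and $k_0\ge3$, there are two profiles with minimum size $k_0$ and $\sum_k\lambda_k=D$ such that a.a.s. the attacker wins both games on the first, and the defender wins both games on the second.*

*Proof.* For the first profile take $\lambda_{k_0}=D$ and apply Theorem 1. For the second take an integer $N\ge D/c$, and put $\lambda_k=D/N$ for $k=k_0,2k_0,\dots,2^{N-1}k_0$. Then $\Lambda=D/N\le c$, and Theorem 4 applies. ∎

## 6 Open questions

We have made no attempt to optimize the constants, and our $c$ is extremely small. We do not know whether either game has a sharp threshold. If the uniform threshold is $(\lambda^*+o_k(1))2^kn/k$, it would be interesting to know whether $\lambda^*$ is the same for both games, and whether it changes when the attacker plays at random.

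Theorem 4 is non-constructive, since it uses determinacy and a search for clusters. Can the defender win at constant peak load with a polynomial-time strategy?

## AI statement

The question, the proofs and the text of this paper were produced by an AI system. The proofs have not been independently refereed or formally verified.

## A First-moment estimates

### A.1 The initial state

*Proof of Lemma 5.* Conditions (A1) and (A2) hold because nothing is reserved, $x_0=1$, and $t_0(e)\le|e|$ for $|e|\ge3$. Vertex degrees have bounded mean, so the bound on the maximum degree follows from (1) and a union bound.

It remains to exclude $0$-clusters. Let $1\le r\le3\delta n$ and put $y=2r/n\le6\delta$. If there is a cluster with $r$ edges, then some set $W$ of exactly $2r-1$ vertices satisfies $|e\cap W|\ge t_0(e)$ for at least $r$ edges.

Write $t(k)=\max\{3,\lceil k/10\rceil\}$. A uniformly random $k$-set has at least $t(k)$ vertices in a fixed $W$ with probability at most $2^ky^{t(k)}$. Since $\lambda_k\le\Lambda$, the expected number of such edges is at most
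$$\Lambda n\sum_{k\ge3}4^ky^{t(k)}\le\Lambda ny^3\sum_{k\ge3}4^k(6\delta)^{k/10-3}=C_3\Lambda ny^3.$$
Here $C_3$ is a finite absolute constant, because $4(6\delta)^{1/10}<1$.

By (1), there are at least $r$ such edges with probability at most $(2eC_3\Lambda y^2)^r$. The number of choices of $W$ is $\binom n{2r-1}\le2y(e/y)^{2r}$. So the probability that a $0$-cluster exists is at most
$$\sum_{r\ge1}\frac{4r}n\,(2e^3C_3\Lambda)^r,$$
which is $O(1/n)$ when $2e^3C_3\Lambda\le1/2$. ∎

### A.2 Expected number of exceptional edges

*Proof of Lemma 6.* For any nonnegative vertex weights $z_v$, Maclaurin's inequality gives
$$\mathbb E\sum_{e\in H,\ |e|=k}\ \prod_{v\in e}z_v\le\lambda_k\frac nk\Big(\frac2n\sum_vz_v\Big)^k.\tag{5}$$

Write $x=x_j$. We count the exceptional $k$-edges without a blue vertex; the count for red is the same. Exactly $(1+x)n/2$ vertices are not blue. Put $z_v=0$ on blue vertices and $z_v=1$ elsewhere, except as stated below.

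For (E1), inequality (5) bounds the expectation by $\lambda_k\frac nk(1+x)^k\le e^s\lambda_k\frac nk$.

For (E2), put $z_v=e^{40}$ on $W_1$. Then $\frac2n\sum_vz_v\le1+x+16\delta e^{40}x=1+2x$. Every edge being counted has product at least $e^{2kx}$. So the expectation is at most $\lambda_k\frac nk$.

For (E3), put $z_v=1/9$ on $W_2$. Then $\frac2n\sum_vz_v\le1+x-\frac43x=1-x/3$. Every edge being counted has product at least $9^{-3-kx/10}$. Since $(\ln9)/10<1/3$, the expectation is at most $729\lambda_k\frac nk$.

Finally, splitting the sizes $k\ge1/x$ into dyadic ranges gives
$$\sum_{k\ge1/x}\frac{\lambda_k}k\le\sum_{i\ge0}2^{-i}x\Lambda=2x\Lambda.$$
Summing over both colors and the three properties proves the lemma with $C_1=4(e^s+730)$. ∎
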